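# The Exact Error of Finite State Approximations for Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study countable state robust Markov decision processes with discount factor $\beta$, in which transition probabilities may exceed those of a reference kernel by a factor of at most $C$. Uğurlu obtained a rate for finite state approximations when the reference kernel is uniformly tight and $\beta C<1$. We remove both hypotheses and determine the best possible error. For every $n$, $\beta$ and $C$, we give a closed formula for the smallest error that any method based on the first $n$ states can guarantee, in terms of the discounted exit probability of the reference chain. Plain truncation attains it. We also find the exact worst case error of Uğurlu's scheme, and show that $\beta C=1$ is a threshold for a rate of convergence, although not for convergence itself. Finally, we identify the attainable exponents for general divergence balls.

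**Keywords:** Robust Markov decision processes; State space truncation; Minimax error.

## 1 Introduction

Truncation of a countable state discounted Markov decision process (MDP) goes back to Fox [5] and White [17]; see also [3, 6]. Uğurlu [16] extended White's scheme $(v_n)$ to robust MDPs, where an adversary may replace the reference law $p(\cdot|x,a)$ by any law $q\le Cp(\cdot|x,a)$. His main theorem assumes bounded rewards, $\beta C<1$, and
$$\epsilon(n):=\sup_{x,a}\sum_{y>n}p(y|x,a)\to0 .$$
Its proof gives an error of order $\max\{(\beta C)^{\lfloor n/2\rfloor},\epsilon(\lfloor n/2\rfloor)\}$. These hypotheses allow little ambiguity when $\beta$ is near one, and they exclude even the single server queue.

Convergence alone is well understood. The robust Bellman operator is a $\beta$-contraction for any amount of ambiguity [7, 9], and Tidball and Altman [15] treat state truncation in zero-sum stochastic games. There are also discretization bounds under Lipschitz conditions [4], continuity theorems for Markov risk measures [13], and certificates for partial search trees [8]. We therefore do not claim convergence for $\beta C\ge1$ as a new phenomenon. Our question, which to our knowledge has not been answered, is how large the optimal error is when only the tails of the *reference* model are known.

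Let the rewards be bounded by $R$, and let $\delta$ bound the discounted probability that the reference chain leaves the first $n$ states. Our main result, Theorem 3.1, shows that the minimax error of $n$-state methods is exactly
$$\frac{R}{\beta(1-\beta)}\,\Phi_n(\delta),$$
with $\Phi_n$ given in (3.6). For $\delta\ge(\beta/C)^{n-1}$ it has order $\delta^\theta$, where $\theta=\log(1/\beta)/\log(C/\beta)$. For smaller $\delta$, the number of available states limits the adversary and a second regime appears. Neither tightness nor any relation between $\beta$ and $C$ is needed.

Theorem 3.2 gives the exact uniform error of the scheme of [16] and contains the main theorem of that paper. Theorem 3.3 assumes only that the reference chain is outside the first $n$ states with probability at most $\eta$ at each time. The optimal order is then $\eta$, $\eta\log(1/\eta)$ or $\eta^{\log(1/\beta)/\log C}$, according as $\beta C$ is below, equal to or above one. We then treat divergence balls and policies. We close with two examples, the second of which corrects the divergence example in [16].

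## 2 Decision Model

We use the model $(S,A,p,r,\beta)$ of [16]. The state space is $S=\{0,1,2,\dots\}$. At state $x$, actions come from a nonempty subset $A(x)$ of a finite set $A$. The reference kernel is $p(y|x,a)$, the reward is $r(x,a,y)$, and $0<\beta<1$. The set $\Pi$ consists of the deterministic Markov policies $\pi=(\pi_0,\pi_1,\dots)$. We write $\mathbb P_x^\pi$ and $\mathbb E_x^\pi$ for the reference chain started at $x$. Put
$$S_n=\{0,\dots,n-1\},\qquad \tau_n=\inf\{t\ge0:X_t\ge n\},\qquad \|u\|_n=\max_{x\le n}|u(x)|,$$
and let $\|u\|$ be the supremum norm on $S$. For a law $q$, write $qu=\sum_yq(y)u(y)$.

### 2.1 Uncertainty Ball

Fix $C>1$, which is called $C_{\mathcal K}$ in [16], and let
$$\mathcal K_{xa}=\{q\in\mathcal P(S): q(y)\le Cp(y|x,a)\text{ for all }y\}.\tag{2.1}$$
This set is compact in $\ell^1$. At a given state $x$, the symbol $\sup_{a,q}$ denotes the supremum over $a\in A(x)$ and $q\in\mathcal K_{xa}$.

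### 2.2 Value Function

For bounded $r$ and a decision rule $f$, define
$$T^fu(x)=\inf_{q\in\mathcal K_{xf(x)}}\sum_{y}q(y)\big(r(x,f(x),y)+\beta u(y)\big),\qquad Tu(x)=\max_fT^fu(x).\tag{2.2}$$
Since each $q$ has mass one, these operators are monotone $\beta$-contractions. The values are
$$v(\pi,\cdot)=\lim_{k\to\infty}T^{\pi_0}\cdots T^{\pi_k}0,\qquad v^*=\sup_{\pi\in\Pi}v(\pi,\cdot).$$
This is the nested Average-Value-at-Risk criterion of [12, 16]. The function $v^*$ is the fixed point of $T$. Indeed, $T^{\pi_0}\cdots T^{\pi_k}0\le T^{k+1}0$, and a stationary policy that is maximizing at the fixed point attains it.

We need two exit functions. Both equal $1$ outside $S_n$, and on $S_n$ they are the unique solutions of
$$h_n(x)=\beta\max_a\sum_yp(y|x,a)h_n(y),\qquad w_n(x)=\beta\sup_{a,q}\,qw_n.\tag{2.3}$$
Thus $h_n(x)=\sup_\pi\mathbb E^\pi_x[\beta^{\tau_n}]$ depends only on the reference kernel. Similarly, $w_n(x)\ge\mathbb E^Q_x[\beta^{\tau_n}]$ for every kernel $Q$ with rows $Q(\cdot|z)\in\mathcal K_{zf(z)}$. Equality holds when $f$ and $Q$ are maximizers in (2.3).

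**Remark 2.1.** We always have $h_n(x)\downarrow0$. The sequence decreases because $\tau_n$ increases. By dominated convergence and finiteness of $A$, its limit satisfies the first equation of (2.3) on all of $S$, and hence vanishes.

Rates follow from drift conditions. If $V>0$ is nondecreasing and $\beta\sum_yp(y|x,a)V(y)\le V(x)$ for all $x,a$, then $\min\{1,V/V(n)\}$ is a supersolution of that equation. Hence $h_n(x)\le V(x)/V(n)$.

## 3 Finite Dimensional Scheme

**Assumption 3.1.** There is $R>0$ such that $|r(x,a,y)|\le R$ for all $x,a,y$.

This is our only standing assumption. Put $M=R/(1-\beta)$. Let $T_n^f$ and $T_n$ be the operators (2.2) with the sum restricted to $y<n$. We consider two approximations:
$$v_0=0,\quad v_n=T_nv_{n-1}\ \text{ on }\{0,\dots,n\};\qquad\qquad u_n=T_nu_n\ \text{ on }S_n.\tag{3.1}$$
The first is the scheme of [16]. The second is the value of the truncated model.

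An *$n$-state method* is any rule that estimates $v^*(x)$, for $x<n$, from $\beta,C,R$ and the data $p(y|z,a)$, $r(z,a,y)$ with $y,z<n$. For instance, $u_n$ is such a method. The *minimax error* over a class of models is the infimum, over these methods, of the worst error at $x$ on the class. Our lower bounds remain valid if the method is also given the whole kernel $p$.

We first reduce the problem to $w_n$ by a standard stopping argument.

**Lemma 3.1.**

*(i) For $x<n$,*
$$|u_n(x)-v^*(x)|\le \frac M\beta w_n(x).\tag{3.2}$$

*(ii) For $x<m\le n$,*
$$|v_n(x)-v^*(x)|\le \frac M\beta w_m(x)+M\beta^{n-m+1}.\tag{3.3}$$

*(iii) Fix a kernel with one action per state. There are two rewards satisfying Assumption 3.1 such that every $n$-state method errs at $x$ by at least $Rw_n(x)/\beta$ for one of them. If the chain cannot enter $S_n$ from outside, the error is at least $Mw_n(x)/\beta$.*

*Proof.* For $B\ge0$, set
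$$H_n^Be(x)=\sup_{a,q}\Big\{\beta\sum_{y<n}q(y)e(y)+B\sum_{y\ge n}q(y)\Big\}.$$
On $\mathbb R^{S_n}$ this is a monotone $\beta$-contraction with fixed point $Bw_n/\beta$. Therefore $e\le H_n^Be$ implies $e\le Bw_n/\beta$, and likewise with both inequalities reversed.

If $\|v\|\le M$, then $|r+\beta v|\le M$. Comparing the two sums for each fixed $(a,q)$ gives
$$|T_nu-Tv|\le H_n^M|u-v|,\qquad |T^f_nu-T^fv|\le H_n^M|u-v|.\tag{3.4}$$
Taking $u=u_n$ and $v=v^*$ proves (i).

Let $\Delta_k=|v_k-v^*|$. By (3.4) and induction, $\Delta_k\le M$ on $\{0,\dots,k\}$. Consequently $\Delta_k\le H_k^M\Delta_{k-1}\le H_m^M\Delta_{k-1}$ on $S_m$ for $k\ge m$. Iterating from $\Delta_{m-1}\le Mw_m/\beta+M$ proves (ii).

For (iii), let $r^+\equiv R$. Let $r^-(z,a,y)$ equal $R$ if $z,y<n$ and $-R$ otherwise. The first model has value $M$. Write the value of the second as $M-d$. Then $d\ge0$ and
$$d(z)=\sup_q\sum_yq(y)\big(R-r^-(z,a,y)+\beta d(y)\big).$$
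For $y\ge n$ the bracket is at least $2R$. Thus $d\ge H_n^{2R}d$, and so $d\ge2Rw_n/\beta$ on $S_n$. If $S_n$ cannot be entered from outside, then $d=2M$ outside $S_n$. The bracket then equals $2M$, and $d=2Mw_n/\beta$ on $S_n$. A method returns the same number in both models, so it errs by at least $d(x)/2$ in one of them. $\square$

It remains to find the largest value of $w_n(x)$ compatible with a given $h_n(x)$. Define
$$D=\frac C\beta,\qquad \theta=\frac{\log(1/\beta)}{\log D},\qquad \kappa=\frac{1/\beta-1}{D-1},\qquad c=\frac{C-1}{D-1}.$$
The numbers $\theta,\kappa,c$ lie in $(0,1)$. Let $\ell$ be the piecewise linear interpolant of the points $(D^{-j},\beta^j)$, $j\ge0$, with $\ell(0)=0$ and $\ell=1$ on $[1,\infty)$. These points lie on the graph of $t^\theta$, so $\ell$ is concave and nondecreasing. For $k\ge1$, put
$$\Psi_k(\delta)=\begin{cases}\beta\,\ell(D\delta),& D^{-k}\le\delta\le1,\\[2pt] \big(1-\kappa+\kappa\,\delta^{-1/k}\big)^{-k},&0<\delta\le D^{-k}.\end{cases}\tag{3.5}$$
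Both expressions equal $\beta^k$ at $\delta=D^{-k}$. Set $\Psi_k(0)=0$ and $\Psi_0\equiv0$. Finally, let
$$\Phi_n(\delta)=\max\{\Psi_{n-1}(\delta),\Psi_n(\delta')\},\qquad \delta'=\frac{(1-c)\delta}{1-c\delta}.\tag{3.6}$$
All these functions are nondecreasing in $\delta$.

**Lemma 3.2.** *Let $g:S\to[0,1]$ equal $1$ outside $S_n$ and be less than $1$ on $S_n$. Suppose that $qg\le Dg(z)$ for all $z<n$, $a\in A(z)$ and $q\in\mathcal K_{za}$. If $x<n$ and $g$ takes at most $k$ distinct values in $[g(x),1)$, then $w_n(x)\le\Psi_k(g(x))$.*

*Proof.* Call $G$ a supersolution if $G=1$ outside $S_n$ and $\beta\,qG\le G(z)$ for all $z,a,q$ as above. Comparison for $H_n^\beta$ shows that then $w_n\le G$. We construct one supersolution for each line of (3.5).

We have $\beta\ell(Dt)\le\ell(t)$ on $[0,1]$, with equality for $t\le1/D$. By Jensen's inequality,
$$\beta\,q(\ell\circ g)\le\beta\ell(Dg(z))\le\ell(g(z)).$$
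Hence $w_n\le\ell\circ g$. Inserting this in (2.3) gives $w_n(x)\le\beta\ell(Dg(x))$. This settles the first line of (3.5), and also the case $g(x)=0$.

For the second line, list the positive values of $g$ as $1=t_0>t_1>\dots>t_J$, and let $\rho_j=t_{j-1}/t_j$. Define
$$F(0)=0,\qquad F(t_j)=\prod_{i=1}^j(1-\kappa+\kappa\rho_i)^{-1}\quad(0\le j\le J),$$
and interpolate linearly. The slope of $F$ on $[t_j,t_{j-1}]$ is
$$\sigma_j=\frac{F(t_j)\,\kappa(\rho_j-1)}{t_j(\rho_j-1)}=\frac{\kappa F(t_j)}{t_j}.$$
For $j\ge2$ we have $\sigma_j/\sigma_{j-1}=\rho_j/(1-\kappa+\kappa\rho_j)\ge1$. The slope on $[0,t_J]$ is $\sigma_J/\kappa\ge\sigma_J$. So $F$ is concave, and $F(t)\le F(t_j)+\sigma_j(t-t_j)$ on $[0,1]$.

If $z<n$ and $g(z)=t_j$, it follows that
$$\beta\,q(F\circ g)\le\beta\big(F(t_j)+\sigma_j(D-1)t_j\big)=\beta F(t_j)\big(1+\kappa(D-1)\big)=F(t_j).$$
If $g(z)=0$, then $q$ is carried by $\{g=0\}$, so $q(F\circ g)=0$. Thus $F\circ g$ is a supersolution.

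Finally, let $g(x)=t_j$, so that $j\le k$. Pad the list $\rho_1,\dots,\rho_j$ with $k-j$ ones. Its product is $1/g(x)$. Convexity of $s\mapsto\log(1-\kappa+\kappa e^s)$ gives
$$F(t_j)^{-1}\ge\big(1-\kappa+\kappa\,g(x)^{-1/k}\big)^k,$$
as required. $\square$

**Theorem 3.1.** *Under Assumption 3.1, the following hold for every $\beta\in(0,1)$ and $C>1$.*

*(i) For $x<m\le n$,*
$$|u_n(x)-v^*(x)|\le\frac M\beta\Phi_n(h_n(x)),\qquad |v_n(x)-v^*(x)|\le\frac M\beta\Phi_m(h_m(x))+M\beta^{n-m+1}.$$
*Moreover $\Phi_n(\delta)\le\delta^\theta$, and both schemes converge to $v^*$ at every state.*

*(ii) For every $n\ge1$, $x<n$ and $\delta\in(0,1]$, the minimax error of $n$-state methods over the models with $h_n(x)\le\delta$ equals*
$$\frac M\beta\,\Phi_n(\delta).$$
*It is attained by $u_n$.*

*Proof.* **Step 1: $w_n(x)\le\Phi_n(h_n(x))$.** Write $h=h_n$ and $\delta=h(x)$. For $z<n$ and $q\in\mathcal K_{za}$, (2.1) and (2.3) give $qh\le Dh(z)$. So Lemma 3.2 applies to $g=h$, and settles the case $\delta=0$. If some state has $h(y)<\delta$, then $h$ takes at most $n-1$ values in $[\delta,1)$, and $w_n(x)\le\Psi_{n-1}(\delta)$.

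Otherwise $h-\delta\ge0$ on $S$. Applying (2.1) to this function gives $qh-\delta\le Dh(z)-C\delta$. Since $cD=c+C-1$, this is the same as
$$q(h-c\delta)\le D\big(h(z)-c\delta\big).$$
Lemma 3.2 with $g=(h-c\delta)/(1-c\delta)$ and $k=n$ now gives $w_n(x)\le\Psi_n(\delta')$.

By Lemma 3.1, this proves the two error bounds in (i). Since $\Phi_n$ is nondecreasing, it also proves the upper bound in (ii).

**Step 2: extremal absorption times.** Let $k\ge1$ and $\gamma\in(0,1]$. We construct a chain $Q$ with at most $k$ transient states, started at one of them, whose absorption time $\tau$ satisfies
$$\mathbb E[D^{-\tau}]\le\gamma,\qquad \mathbb E[\beta^\tau]=\Psi_k(\gamma).\tag{3.7}$$

- If $\gamma\ge1/D$, take $\tau=1$.
- If $D^{-j-1}\le\gamma\le D^{-j}$ with $1\le j<k$, take a directed path with $j+1$ transient states whose first step may skip one state. Then $\tau\in\{j,j+1\}$. Choose the skipping probability so that $\mathbb E[D^{-\tau}]=\gamma$. By linearity, $\mathbb E[\beta^\tau]=\beta\ell(D\gamma)$.
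- If $\gamma\le D^{-k}$, take a path with $k$ transient states. At each step the chain advances with probability $b=(D-1)/(\gamma^{-1/k}-1)\le1$ and otherwise stays. Then $\mathbb E[s^{-\tau}]=(1+(s-1)/b)^{-k}$ for $s\ge1$. Taking $s=D$ and $s=1/\beta$ gives (3.7).

Since $\beta^\tau=(D^{-\tau})^\theta$, Jensen's inequality and (3.7) give $\Psi_k(\gamma)\le\gamma^\theta$. As $\delta'\le\delta$, we get $\Phi_n(\delta)\le\delta^\theta$. Remark 2.1 and the choice $m=\lceil n/2\rceil$ complete the proof of (i).

**Step 3: extremal reference kernels.** Place the transient states of $Q$ in $S_n$, with starting state $x$, and let $n$ be its absorbing state. Use one action. For a state $o\in S_n$ chosen below, put
$$p(y|z)=\frac1CQ(y|z)+\Big(1-\frac1C\Big)\mathbf 1_{\{y=o\}}\tag{3.8}$$
at the transient states $z$ of $Q$. Make all other states absorbing. Since $Q\le Cp$, we have $w_n(x)\ge\mathbb E[\beta^\tau]$.

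First, if $n\ge2$, take $k=n-1$ and $\gamma=\delta$, and let $o$ be a state of $S_n$ not used by $Q$. Then $h_n(x)=\mathbb E[D^{-\tau}]\le\delta$ and $w_n(x)\ge\Psi_{n-1}(\delta)$.

Second, take $k=n$, $\gamma=\delta'$ and $o=x$. The reference chain now follows $Q$ with probability $1/C$ and otherwise restarts. Let $\gamma_0=\mathbb E[D^{-\tau}]$. Conditioning on the first restart gives
$$h_n(x)=\gamma_0+h_n(x)(C-1)\,\mathbb E\sum_{t=1}^\tau D^{-t}=\gamma_0+c(1-\gamma_0)h_n(x).$$
Thus $(1-c)h_n(x)/(1-ch_n(x))=\gamma_0\le\delta'$, which means that $h_n(x)\le\delta$. Also $w_n(x)\ge\Psi_n(\delta')$.

One of these kernels therefore has $h_n(x)\le\delta$ and $w_n(x)\ge\Phi_n(\delta)$. Neither can enter $S_n$ from outside, so Lemma 3.1(iii) gives the lower bound in (ii). $\square$

**Remark 3.1.** For $n\ge2$ and $\delta\ge D^{-(n-1)}$, we have $\beta\delta^\theta\le\Phi_n(\delta)\le\delta^\theta$. Thus a polynomial rate $n^{-s}$ for the reference model becomes $n^{-s\theta}$ for the robust one. For geometric rates, (3.5) gives
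$$\lim_{n\to\infty}\Phi_n(\lambda^n)^{1/n}=\begin{cases}\lambda^\theta,&\beta/C\le\lambda<1,\\ (1-\kappa+\kappa/\lambda)^{-1},&0<\lambda\le\beta/C.\end{cases}\tag{3.9}$$
Example 3.1 attains these rates with models that do not depend on $n$.

**Remark 3.2.** The laws in Step 2 are known from another extremal problem. Aldous and Shepp [1] proved that the Erlang law is the least variable phase-type law of a given order; see also [10]. In Telek's discrete version [14], the extremal laws are the two-point and negative binomial laws used above. The second line of (3.5) was suggested by applying the inequality of [1] to exponentially tilted absorption times. The proof of Lemma 3.2 does not use these results. Entrywise perturbation bounds with factors exponential in the number of states go back to [11].

We next return to the uniform norm used in [16]. Here the argument is White's recursion [17], carried out without loss. For $n\ge1$, let
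$$\epsilon_n=\max_{x\le n,\,a}\sum_{y\ge n}p(y|x,a)\le\epsilon(n-1),\qquad d_n=\min\{1,C\epsilon_n\}.$$
Define $\alpha_0=1$ and $\alpha_n=d_n+\beta(1-d_n)\alpha_{n-1}$.

**Theorem 3.2.** *Under Assumption 3.1, for all $\beta$ and $C$,*
$$\|v_n-v^*\|_n\le M\alpha_n\le M\Big(\beta^{\lceil n/2\rceil}+\frac{C\,\epsilon(\lfloor n/2\rfloor)}{1-\beta}\Big).\tag{3.10}$$
*For every nonincreasing sequence $(\epsilon_n)$ in $[0,1]$ tending to zero, there is a model with these tails for which the first inequality is an equality for all $n$.*

*Proof.* We have $\alpha_n\le1$ and $\|v_0-v^*\|_0\le M$. By (3.4) and induction,
$$\|v_n-v^*\|_n\le\max_{0\le d\le d_n}M\big(\beta(1-d)\alpha_{n-1}+d\big)=M\alpha_n .$$
For $k>m=\lfloor n/2\rfloor$ we have $\alpha_k\le C\epsilon(m)+\beta\alpha_{k-1}$. Iterating from $\alpha_m\le1$ gives the second inequality.

For equality, take $r\equiv R$ and $p(\cdot|x,a)=\mu$, where $\mu([n,\infty))=\epsilon_n$. Then $v^*\equiv M$. The largest mass that the adversary can put on $[n,\infty)$ is $d_n$. Hence $v_n$ is constant on $\{0,\dots,n\}$, and these constants satisfy $v_n=(1-d_n)(R+\beta v_{n-1})$. By induction, $v_n=M(1-\alpha_n)$. $\square$

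The product $\beta C$ plays no role in Theorems 3.1 and 3.2. It does matter under a tail condition on the marginals of the reference chain. Let
$$\eta_n(x)=\sup_{\pi\in\Pi}\sup_{t\ge1}\mathbb P^\pi_x(X_t\ge n).$$
Then $\eta_n(x)\le\epsilon(n-1)$. Unlike $\epsilon(n)$, this quantity tends to zero for every uncontrolled positive recurrent chain.

**Theorem 3.3.** *Let Assumption 3.1 hold, and for $0<\eta\le1/C$ put*
$$\omega(\eta)=\begin{cases}\eta,&\beta C<1,\\ \eta\log(1/\eta),&\beta C=1,\\ \eta^{\log(1/\beta)/\log C},&\beta C>1.\end{cases}$$
*There are $K_1,K_2>0$, depending only on $\beta$ and $C$, with the following properties for $x<n$. If $\eta_n(x)\le\eta$, then $|u_n(x)-v^*(x)|\le K_1R\,\omega(\eta)$. If $\eta\ge C^{-(n-1)}$, the minimax error over the models with $\eta_n(x)\le\eta$ is at least $K_2R\,\omega(\eta)$.*

*Proof.* Choose $J\ge1$ with $C^{-J-1}<\eta\le C^{-J}$, and let $\Sigma=\eta\sum_{t=1}^J(\beta C)^t$. Summing the series shows that $\Sigma/\omega(\eta)$ lies between positive constants depending only on $\beta$ and $C$.

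Let $f$ and $Q$ be maximizers for $w_n$ in (2.3). The $Q$-probability of a path of length $t$ is at most $C^t$ times its reference probability under $f$. So $Q_x(\tau_n=t)\le\min\{1,C^t\eta\}$. Using $\beta^{J+1}\le\eta(\beta C)^{J+1}$, we get
$$w_n(x)\le\Sigma+\frac{\beta^{J+1}}{1-\beta}\le\Big(1+\frac{\beta C}{1-\beta}\Big)\Sigma .$$
The upper bound follows from (3.2).

If $\eta\ge C^{-(n-1)}$, then $J\le n-1$. Choose distinct states $z_1=x,z_2,\dots,z_J,z_{J+1}=o$ in $S_n$. For $t\le J$, let $Q$ move from $z_t$ to $n$ with probability $b_t=\frac12(1-1/C)C^t\eta$, and to $z_{t+1}$ otherwise. Note that $\sum_{t\le J}b_t\le\frac12$. Define $p$ by (3.8) at $z_1,\dots,z_J$, and let all other states lead to $o$.

The probability $\mathbb P_x(X_t\ge n)$ is at most $C^{-t}b_t\le\eta$ for $t\le J$, and is zero afterwards. On the other hand,
$$w_n(x)\ge\frac12\sum_{t=1}^J\beta^tb_t=\frac14\Big(1-\frac1C\Big)\Sigma .$$
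Lemma 3.1(iii) completes the proof. $\square$

The exponent $\theta$ has an analogue for every divergence ball. Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\varphi(1)=0$, and let $\varrho>0$. For the next theorem only, replace (2.1) by the set of $q\ll p$ with $\sum_yp(y)\varphi(q(y)/p(y))\le\varrho$, where $p=p(\cdot|x,a)$. Lemma 3.1 holds with the same proof. For $s>1$, let
$$N_s=\sup\sum_yp(y)\big(q(y)/p(y)\big)^s,$$
where the supremum is over all laws $p$ on $S$ and all $q$ in the ball around $p$. The positive half of the theorem is a Hölder argument of the kind used for rare events in [2].

**Theorem 3.4.** *Let Assumption 3.1 hold. If $\beta N_s\le1$, then for $x<n$,*
$$|u_n(x)-v^*(x)|\le\frac M\beta\, h_n(x)^{1-1/s}.$$
*If $\beta N_s>1$, no sequence of $n$-state methods has error at most $Kh_n(x)^{1-1/s}$ with $K$ independent of $n$, $x$ and the model.*

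*Proof.* For $z<n$ and $q\in\mathcal K_{za}$, Hölder's inequality gives
$$\beta\,q\big(h_n^{1-1/s}\big)\le\beta N_s^{1/s}\big(h_n(z)/\beta\big)^{1-1/s}=(\beta N_s)^{1/s}h_n(z)^{1-1/s}.$$
If $\beta N_s\le1$, then $h_n^{1-1/s}$ is a supersolution, and (3.2) gives the first claim.

Suppose $\beta N_s>1$. Choose an admissible pair $(\bar p,\bar q)$ and a finite set $I$ in the support of $\bar q$ such that
$$Z=\sum_{i\in I}\bar q(i)^s\bar p(i)^{1-s}>1/\beta.$$
Merge all points outside $I$ into one letter. By Jensen's inequality, the pair remains admissible. Put $\mu(i)=\bar q(i)^s\bar p(i)^{1-s}/Z$ on $I$. Partition $I^k$ according to the number of occurrences of each letter. Some class $W$ satisfies $\mu^{\otimes k}(W)\ge(k+1)^{-|I|}$.

Take as states the words of length at most $k$. A shorter word is extended by a letter with law $\bar p$, and words of length $k$ are absorbing. Number the words outside $W$ by $0,\dots,n-1$ and those in $W$ by larger integers. Make unused states absorbing.

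At the empty word, $h_n=\beta^k\bar p^{\otimes k}(W)$ and $w_n\ge\beta^k\bar q^{\otimes k}(W)$. The likelihood ratio is constant on $W$, so
$$\frac{w_n^s}{h_n^{s-1}}\ge(\beta Z)^k\mu^{\otimes k}(W)\to\infty\qquad(k\to\infty).$$
Now apply Lemma 3.1(iii). $\square$

For the ball (2.1), $N_s=C^{s-1}$, and the largest exponent is again $\theta$. For a $\chi^2$ ball, $N_2=1+\varrho$, so a square root bound holds exactly when $\beta(1+\varrho)\le1$. For a Kullback–Leibler ball, no positive exponent is possible. Indeed, two-point laws with $p(1)=t$ and $q(1)=t^{(s-1)/(2s)}$ show, as $t\downarrow0$, that $N_s=\infty$.

We return to (2.1) and consider policies. Let $f_n$ be a stationary policy with $T_n^{f_n}u_n=u_n$ on $S_n$, defined arbitrarily elsewhere.

**Theorem 3.5.** *Under Assumption 3.1, for $x<n$,*
$$0\le v^*(x)-v(f_n,x)\le\frac{2M}\beta\Phi_n(h_n(x)).$$
*If $|A|\ge2$, every rule that selects a stationary policy from the data of an $n$-state method loses at least $M\Phi_n(\delta)/\beta$ at $x$ in some model with $h_n(x)\le\delta$.*

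*Proof.* The second inequality in (3.4) gives $|u_n-v(f_n,\cdot)|\le Mw_n/\beta$ on $S_n$. Combining this with (3.2) and Step 1 of Theorem 3.1 proves the upper bound.

For the lower bound, take the extremal kernel of Step 3 with the rewards $r^\pm$, and write $w=w_n(x)=\Phi_n(\delta)\le\beta$. Add an action at $x$ that stays at $x$ and pays $R(1-w/\beta)$. The function $h_n$ still solves (2.3), so it is unchanged. From $x$, the new action earns $M(1-w/\beta)$ in both models. The old one earns $M$ under $r^+$ and $M(1-2w/\beta)$ under $r^-$. Either choice therefore loses at least $Mw/\beta$ in one of the two models. $\square$

We finish with two examples.

**Example 3.1.** Fix integers $1\le z_0<z_1<\cdots$ and $b\in(0,1]$, and use one action. From $z_j$, the reference chain moves to $z_{j+1}$, $z_j$ and $0$ with probabilities $b/C$, $(1-b)/C$ and $1-1/C$. All other states lead to $0$. A transition into $0$ pays nothing, and every other transition pays $-R$. Here $\epsilon(n)=1/C$ for all $n$, so the theorem of [16] does not apply.

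All values are nonpositive and state $0$ has value zero. Hence, for both $v^*$ and $u_n$, it is optimal for the adversary at $z_j$ to put no mass on $0$. This gives $v^*(z_0)=-M$ and, for $n>z_0$, $u_n(z_0)=-M(1-\mathbb E[\beta^{\tau-1}])$. Here $\tau$ is a sum of $k=\#\{j:z_j<n\}$ independent geometric variables with parameter $b$. With $\lambda=b/(D-1+b)$, we obtain
$$h_n(z_0)=\lambda^k,\qquad u_n(z_0)-v^*(z_0)=\frac M\beta\,(1-\kappa+\kappa/\lambda)^{-k}.$$
The choice $z_j=j+1$ attains the second line of (3.9). For $b=1$, the error is exactly $Mh_n(z_0)^\theta/\beta$. Linearly growing $z_j$ then attain the first line of (3.9), and exponentially growing $z_j$ attain the polynomial rates of Remark 3.1.

**Example 3.2.** Example 3.1 of [16] is presented as a case of divergence at $\beta C=1$, which would contradict Theorem 3.2. It has two states, all reference transition probabilities equal to $1/2$, $C=2$ and $\beta=1/2$. The cost is $2$ at state $0$ and zero at state $1$.

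The worst kernel keeps the chain at $0$, so the robust cost is $\sum_{t\ge0}2\cdot2^{-t}=4$. The iterates satisfy $v_k(0)=2+v_{k-1}(0)/2$ and converge to $4$. The divergence reported in [16] comes from discounting each later cost once, whereas the cost at time $t$ carries the factor $\beta^t$.
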